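# Attainment in Marginal Functions under Small Lipschitzian Perturbations

Claude

*Autonomous unpublished manuscript*

Subdifferential estimates for marginal functions are written in terms of optimal solutions, which need not exist when the decision space is infinite-dimensional. We ask whether solutions can be created for all parameters at once by a perturbation of the cost that has small supremum and small Lipschitz modulus, jointly in the parameter and the decision. Consider problems with uniformly Lipschitzian data, decisions in an infinite-dimensional Banach space, and parameters in a closed subset $U$ of a Banach space. We prove that all such problems admit arbitrarily small perturbations of this kind if and only if $U$ contains no bi-Lipschitz copy of the Baire space $\mathbb N^{\mathbb N}$ with its standard ultrametric. The solution map can then be made compact-valued and upper semicontinuous. A closed convex set passes this test exactly when it is locally compact, yet some sets that are not $\sigma$-compact also pass it. When the parameters fill an infinite-dimensional space, we construct a Lipschitzian cost for which every perturbation of small modulus leaves a dense set of parameters without solutions.

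## 1 Introduction

Sensitivity analysis in optimization is largely the study of the *marginal function* and the *solution map*

$$
\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad S(x):=\{y\in F(x)\mid \varphi(x,y)=\mu(x)\}. \tag{1.1}
$$

Here $F\colon X\rightrightarrows Y$ acts between Banach spaces of parameters and decisions; see [11, 13] for the general theory. For closed-graph mappings between Asplund spaces and locally Lipschitzian costs, Mordukhovich and Nam [12, Theorem 5.2] estimated the singular subdifferential of $\mu$ through the mixed coderivative of $F$:

$$
\partial^\infty\mu(\bar x)\subset\bigcup_{\bar y\in S(\bar x)}D^*_MF(\bar x,\bar y)(0). \tag{1.2}
$$

From this they derived conditions for the Lipschitz continuity of $\mu$. Both results assume a form of *inner semicompactness* of $S$, and assumptions of this type remain in use in later work [1, 10]. They include the existence of solutions, which no Lipschitzian behavior of the data guarantees when $\dim Y=\infty$.

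For a single parameter, Ekeland's principle [5] restores existence at the price of a small Lipschitzian change of the cost. The setting of [12] requires the cost to be Lipschitzian in the *pair* $(x,y)$. This suggests the following question.

*Can the hypothesis on the solution map be secured at all parameters by a change of the cost that is small in the Lipschitz norm on $X\times Y$?*

We answer it for problems that satisfy a uniform Lipschitz condition on a closed set $U=\operatorname{dom}F$ (Definition 2.1). For any fixed infinite-dimensional $Y$, the answer is positive for all such problems **if and only if $U$ contains no bi-Lipschitz copy of the Baire space** (Theorem 4.2). No convexity, separability or Asplund property is involved.

The criterion is metric rather than topological. A closed convex set meets it exactly when it is locally compact. A class of vectors in $\ell^2$ defined by bounds on the $n$-term approximation errors meets it exactly when the bounds decay superexponentially along a subsequence, although no such class is $\sigma$-compact.

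When $U=X$ and both spaces are infinite-dimensional, the failure cannot be avoided by localization. We construct a cost whose perturbations of small modulus all leave a *dense* set of parameters without solutions (Theorem 5.1).

The closest earlier results are parametric variational principles. Those of Georgiev [8], Veselý [16], and Deville and Procházka [4] provide minimizers at every parameter, but they rely on convexity in the decision and use perturbations that are only continuous in the parameter. Without convexity, Topalova and Zlateva treat a convergent sequence of problems [14] and a generic set of parameters [15], while Gaumont, Kamburova and Revalski [7] treat constrained sup-inf problems. To our knowledge, neither a principle that controls the Lipschitz modulus in the parameter over noncompact sets nor the obstruction to it has been described.

Several classical ideas enter the proofs. We add bumps as in Deville, Godefroy and Zizler [3], and we aim at compactness of minimizing sequences as in Furi and Vignoli [6]. For compact $U$ this is a routine combination, so the substance lies in the noncompact case. There we prove a Lipschitzian counterpart of Hurewicz's theorem that a Polish space is $\sigma$-compact unless it contains a closed homeomorphic copy of $\mathbb N^{\mathbb N}$ [9, Theorem 7.10]. Our coverings are modeled on Menger's covering property. The counterexamples use a diagonal argument in the spirit of Bernstein's lethargy theorem [2].

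Section 2 fixes the class of problems and recalls facts about the Baire space. Section 3 proves the variational principle. Section 4 shows that its hypothesis is necessary and gives examples. Section 5 constructs the cost with dense nonattainment and shows that the obstruction to existence disappears if the modulus in the parameter need not be small.

All spaces are real Banach spaces, and $X\times Y$ carries the sum norm. We write $B(a,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, $t_+:=\max\{t,0\}$, and $\mathbb N:=\{1,2,\dots\}$.

## 2 Preliminaries

Let $U\subset X$ be nonempty and closed. Every nonempty complete metric space is isometric to such a set.

**Definition 2.1 (Lipschitzian problems).** A pair $(F,\varphi)$ is a *Lipschitzian problem over $U$* if the following hold.

(i) $F\colon X\rightrightarrows Y$ has closed graph and domain $U$, the cost $\varphi\colon X\times Y\to\mathbb R$ is lower semicontinuous (l.s.c.), and $\mu$ is finite on $U$.

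(ii) There are $\ell\ge1$ and $\delta>0$ such that, whenever $x,u\in U$, $y\in F(x)$ and $\varphi(x,y)<\mu(x)+\delta$, some $z\in F(u)$ satisfies

$$
\|z-y\|\le\ell\|x-u\|,\qquad \varphi(u,z)\le\varphi(x,y)+\ell\|x-u\|. \tag{2.1}
$$

Condition (ii) holds if $\varphi$ is Lipschitzian and $F$ satisfies the Lipschitz-like inclusion

$$
F(x)\cap V\subset F(u)+\kappa\|x-u\|\mathbb B\qquad(x,u\in U)
$$

for some set $V$ containing all $\delta$-optimal decisions. The case $V=Y$ is Hausdorff Lipschitz continuity on $U$.

Let $\Psi$ be the Banach space of bounded Lipschitzian functions on $X\times Y$, where $\|\psi\|$ is the larger of $\sup|\psi|$ and the Lipschitz modulus of $\psi$. Denote by $\mu_\psi$ and $S_\psi$ the objects (1.1) for the cost $\varphi+\psi$. The *optimality gap* is

$$
\Delta_\psi(x,y):=\varphi(x,y)+\psi(x,y)-\mu_\psi(x)\ge0,\qquad (x,y)\in\operatorname{gph}F.
$$

For a Lipschitzian problem put $L:=3\ell$ and $\varepsilon_0:=\min\{1,\delta/3\}$.

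**Lemma 2.2 (transport of almost optimal decisions).** *Let $\|\psi\|\le\varepsilon_0$. Then $\mu_\psi$ is $L$-Lipschitzian on $U$. If $x,u\in U$, $y\in F(x)$ and $\Delta_\psi(x,y)<\delta/3$, then some $z\in F(u)$ satisfies*

$$
\|z-y\|\le L\|x-u\|,\qquad \Delta_\psi(u,z)\le\Delta_\psi(x,y)+2L\|x-u\|.
$$

**Proof.** Since $|\psi|\le\delta/3$, such a point $y$ satisfies $\varphi(x,y)<\mu(x)+\delta$. For $z$ from (2.1) we have

$$
(\varphi+\psi)(u,z)-(\varphi+\psi)(x,y)\le(2\ell+1)\|x-u\|\le L\|x-u\|.
$$

Letting $\Delta_\psi(x,y)\to0$ gives $\mu_\psi(u)\le\mu_\psi(x)+L\|x-u\|$. Both assertions follow. $\triangle$

We call the perturbed problem *well posed over $U$* if every sequence $(x_k,y_k)\in\operatorname{gph}F$ with $x_k\to x$ and $\Delta_\psi(x_k,y_k)\to0$ has a subsequence along which $y_k$ converges to a point of $S_\psi(x)$. Then $S_\psi$ has nonempty compact values and is upper semicontinuous on $U$. It is also *inner semicompact* at each $\bar x\in U$: every sequence $x_k\to\bar x$ in $U$ admits $y_k\in S_\psi(x_k)$ with a convergent subsequence.

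The *$\mu$-inner semicompactness* of [12] is weaker. It requires $S(\bar x)\ne\emptyset$ but tests only those sequences for which $\mu(x_k)\to\mu(\bar x)$ and $\mu$ has an $\varepsilon_k$-subgradient at $x_k$, with $\varepsilon_k\downarrow0$.

The *Baire space* $\mathcal N:=\mathbb N^{\mathbb N}$ consists of the sequences of digits $\omega=(n_1,n_2,\dots)$. For $q\in(0,1)$ let $d_q(\omega,\omega'):=q^k$, where $k$ is the length of the longest common initial segment of $\omega\ne\omega'$. This metric space is complete, and it is neither locally compact nor $\sigma$-compact. Put $d:=d_{1/8}$. A *bi-Lipschitz copy of $\mathcal N$* is the range of a map $h$ satisfying

$$
\lambda\, d(\omega,\omega')\le\|h(\omega)-h(\omega')\|\le\Lambda\, d(\omega,\omega') \tag{2.2}
$$

with some $0<\lambda\le\Lambda$. Every such copy is closed.

Coding blocks of $m$ digits by a bijection $\mathbb N^m\to\mathbb N$ gives a bi-Lipschitz bijection of $(\mathcal N,d_q)$ onto $(\mathcal N,d_{q^m})$. Hence the notion of a copy is unchanged if $d$ is replaced by the usual metric $d_{1/2}$, or by $d_q$ with $q=8^{-m}$.

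Copies are produced as follows. Let $e_j\in\mathbb B$ have mutual distances at least $c\in(0,1]$, let $0<t_{i+1}\le ct_i/8$ for all $i$, and put $\iota(\omega):=\sum_it_ie_{n_i}$. Since $\sum_{l>i}t_l\le ct_i/7$, sequences that first differ in the $i$th digit satisfy

$$
\tfrac57\,c\,t_i\le\|\iota(\omega)-\iota(\omega')\|\le\tfrac{16}7\,t_i. \tag{2.3}
$$

By the Riesz lemma, every infinite-dimensional space contains such vectors $e_j$ with $c=1$.

## 3 Parametric Variational Principle

An almost optimal decision at a parameter $a$ loses an amount of order $s$ when it is transported across $B(a,s)$. A bump of small slope can compensate for this loss only if it is spread over a much larger ball. We therefore need coverings whose *dilations* overlap in a controlled way.

**Definition 3.1 (sparse coverings).** The set $U$ has the *sparse covering property* if, for every $K\ge1$ and every continuous $\rho\colon U\to(0,1]$, it can be covered by balls $B(a_i,s_i)$, $i\in I$, with $a_i\in U$ and $0<s_i\le\rho(a_i)$, so that

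$$
\{i\in I\mid s_i\ge\eta,\ \|x-a_i\|\le Ks_i\}\quad\text{is finite for all }x\in U\text{ and }\eta>0. \tag{3.1}
$$

**Theorem 3.2 (existence of sparse coverings).** *A closed set $U$ that contains no bi-Lipschitz copy of $\mathcal N$ has the sparse covering property.*

**Proof.** Fix $K$ and $\rho$. We claim that every nonempty $M\subset U$ has a point $a$ and a radius $s\in(0,\rho(a)]$ such that

$$
M\cap B(a,4Ks)\ \text{ contains no infinite set with mutual distances greater than } s/2. \tag{3.2}
$$

Suppose that this fails for $M$. Take $a_\emptyset\in M$ and $s_0>0$ with $\rho\ge s_0$ on $U\cap B(a_\emptyset,8Ks_0)$. Choose $q=8^{-m}\le1/(64K)$. By induction on the length $k$ of a finite sequence $\sigma$, we find points $a_{\sigma n}\in M$, $n\in\mathbb N$, with

$$
\|a_{\sigma n}-a_\sigma\|\le4Ks_0q^k,\qquad \|a_{\sigma n}-a_{\sigma n'}\|>\tfrac12s_0q^k\quad(n\ne n').
$$

The induction continues because all these points stay in $B(a_\emptyset,8Ks_0)$, where $s_0q^k\le\rho$.

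Along the initial segments of any $\omega\in\mathcal N$ the points converge to some $h(\omega)\in U$. This limit is within $8Ks_0q^k$ of the point of level $k$. Thus $d_q(\omega,\omega')=q^k$ implies

$$
\tfrac14s_0q^k\le\tfrac12s_0q^k-16Ks_0q^{k+1}\le\|h(\omega)-h(\omega')\|\le16Ks_0q^k.
$$

So $h(\mathcal N)$ is a bi-Lipschitz copy of $\mathcal N$ in $U$. This contradiction proves the claim.

We now use transfinite recursion. As long as

$$
M_\xi:=U\setminus\bigcup_{\zeta<\xi}B(a_\zeta,s_\zeta)
$$

is nonempty, choose $a_\xi\in M_\xi$ and $s_\xi\in(0,\rho(a_\xi)]$ satisfying (3.2) for $M_\xi$. The centers are distinct, so the process ends, and the resulting balls cover $U$.

Suppose that the set in (3.1) is infinite for some $x$ and $\eta$. Its radii lie in $[\eta,1]$, so it has an infinite subset $J$ whose radii lie in one interval $[t,2t]$. Let $\zeta$ be the least element of $J$. For every $\xi\in J$ we have $a_\xi\in M_\zeta$ and

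$$
\|a_\xi-a_\zeta\|\le4Kt\le4Ks_\zeta.
$$

For $\xi<\xi'$ in $J$ we also have $\|a_{\xi'}-a_\xi\|>s_\xi\ge t\ge s_\zeta/2$. This contradicts (3.2) at stage $\zeta$. $\triangle$

The next lemma uses one sparse covering to confine the almost optimal decisions, locally in the parameter, to finitely many small balls.

**Lemma 3.3 (confinement of almost optimal decisions).** *Let $(F,\varphi)$ be a Lipschitzian problem over a set $U$ with the sparse covering property. Let $\gamma>0$ and $\|\psi\|+\gamma\le\varepsilon_0$, and let $\rho\colon U\to(0,1]$ be $1$-Lipschitzian. Then there are $\beta\in\Psi$ and a $1$-Lipschitzian function $\theta\colon U\to(0,1]$ such that:*

(i) *$\|\beta\|\le\gamma$, and $0\le\beta(x,y)\le\rho(x)$ on $U\times Y$.*

(ii) *Each $x\in U$ has a relative neighborhood $W$ and a finite set $A\subset Y$ for which*

$$
u\in W,\quad y\in F(u),\quad \Delta_{\psi-\beta}(u,y)<\theta(u)\quad\Longrightarrow\quad y\in A+\gamma\mathbb B.
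$$

**Proof.** Note that $\gamma\le1$. Put $K:=5L/\gamma$ and take a covering from Definition 3.1 with $Ks_i\le\gamma\rho(a_i)/2$. Choose $y_i\in F(a_i)$ with $\Delta_\psi(a_i,y_i)<\min\{s_i,\delta/3\}$, and define

$$
\beta(x,y):=\gamma\sup_{i\in I}\big(Ks_i-\|x-a_i\|-\|y-y_i\|\big)_+.
$$

Then $\|\beta\|\le\gamma$. If the $i$th term is positive at $(x,y)\in U\times Y$, then $\|x-a_i\|<\rho(a_i)/2$, and hence $Ks_i\le\rho(a_i)/2\le\rho(x)$. This proves (i).

The function $D:=\mu_\psi-\mu_{\psi-\beta}$ is at most $1$ on $U$, and it is $2L$-Lipschitzian by Lemma 2.2. We check that it is positive. Given $x\in U$, take $i$ with $\|x-a_i\|\le s_i$. Lemma 2.2 gives $z\in F(x)$ with $\|z-y_i\|\le Ls_i$ and $\Delta_\psi(x,z)<3Ls_i$. On the other hand,

$$
\beta(x,z)\ge\gamma(K-2L)s_i\ge3Ls_i.
$$

Therefore $D(x)\ge\beta(x,z)-\Delta_\psi(x,z)>0$.

Put $\theta:=D/(2L)$. For $x\in U$ let

$$
W:=\{u\in U\mid D(u)>D(x)/2,\ \|u-x\|<D(x)/4\}.
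$$

If $u$ and $y$ satisfy the premise in (ii), then

$$
\beta(u,y)=\Delta_\psi(u,y)+D(u)-\Delta_{\psi-\beta}(u,y)>D(u)/2>D(x)/4.
$$

Hence $Ks_i-\|u-a_i\|-\|y-y_i\|>D(x)/4$ for some $i$. This index satisfies

$$
s_i>\frac{D(x)}{4K},\qquad \|x-a_i\|<Ks_i,\qquad \|y-y_i\|<Ks_i\le\gamma.
$$

By (3.1), only finitely many indices satisfy the first two inequalities. The corresponding points $y_i$ form the required set $A$. $\triangle$

**Theorem 3.4 (Lipschitzian parametric variational principle).** *Let $(F,\varphi)$ be a Lipschitzian problem over a closed set $U$ with the sparse covering property. For every $\varepsilon>0$ there is $\psi\in\Psi$ with $\|\psi\|\le\varepsilon$ such that the perturbed problem is well posed over $U$.*

**Proof.** We may assume that $\varepsilon\le\varepsilon_0$. Put $\gamma_m:=2^{-m}\varepsilon$, $\psi_0:=0$ and $\rho_1:=1$. For $m\ge1$, apply Lemma 3.3 to $\psi_{m-1}$, $\gamma_m$ and $\rho_m$ to obtain $\beta_m$ and $\theta_m$. Then set

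$$
\psi_m:=\psi_{m-1}-\beta_m,\qquad \rho_{m+1}:=\tfrac14\min\{\rho_m,\theta_m\}.
$$

The limit $\psi:=-\sum_m\beta_m$ exists in $\Psi$, and $\|\psi\|\le\varepsilon$. On $U\times Y$ we have

$$
0\le\psi_m-\psi\le\sum_{k>m}\rho_k\le\theta_m/3.
$$

In particular $\mu_{\psi_m}\ge\mu_\psi$, and so

$$
\Delta_{\psi_m}(u,y)\le\Delta_\psi(u,y)+\theta_m(u)/3\quad\text{on }\operatorname{gph}F. \tag{3.3}
$$

Let $(x_k,y_k)\in\operatorname{gph}F$, $x_k\to x$ and $\Delta_\psi(x_k,y_k)\to0$. Fix $m$. Since $\theta_m(x_k)\to\theta_m(x)>0$, estimate (3.3) gives $\Delta_{\psi_m}(x_k,y_k)<\theta_m(x_k)$ for large $k$. By Lemma 3.3(ii), the sequence $(y_k)$ is covered by finitely many balls of radius $\gamma_m$.

As $m$ is arbitrary, the sequence is totally bounded, and a subsequence converges to some $y$. The graph of $F$ is closed, $\varphi$ is l.s.c., and $\mu_\psi$ is continuous on $U$. Hence $y\in F(x)$ and $\Delta_\psi(x,y)=0$. $\triangle$

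## 4 Characterization of Parameter Sets

For the converse we need a family of functions on $\mathcal N$ whose infimum remains unattained somewhere after any small Lipschitzian perturbation. Given $\omega=(n_1,n_2,\dots)$, put $N_0(\omega):=0$ and $N_k(\omega):=n_1+\dots+n_k$, and define

$$
f_j(\omega):=8^{-k}\quad\text{if }N_k(\omega)<j\le N_{k+1}(\omega). \tag{4.1}
$$

Then $0<f_j\le1$ and $f_j(\omega)\to0$ as $j\to\infty$. If $\omega$ and $\omega'$ share their first $k$ digits, the values $f_j(\omega)$ and $f_j(\omega')$ either coincide or both lie in $(0,8^{-k}]$. So each $f_j$ is $1$-Lipschitzian for $d$.

**Lemma 4.1 (persistent nonattainment).** *Let $p_j\colon\mathcal N\to\mathbb R$, $j\in\mathbb N$, be $\frac1{32}$-Lipschitzian, and suppose that $|p_j-p_l|\le\frac12$ for all $j,l$. Then there is $\omega\in\mathcal N$ for which $\inf_j[f_j(\omega)+p_j(\omega)]$ is not attained.*

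**Proof.** The function $p:=\liminf_jp_j$ is finite and $\frac1{32}$-Lipschitzian. The differences $w_j:=p-p_j$ are $\frac1{16}$-Lipschitzian, and they satisfy $w_j\le\frac12$ and $\limsup_jw_j=0$ pointwise.

We choose the digits of $\omega$ in turn. Given $n_1,\dots,n_k$ with $k\ge0$, let $\omega^k:=(n_1,\dots,n_k,1,1,\dots)$. Take $n_{k+1}$ so large that

$$
w_j(\omega^k)\le8^{-k}/32\quad\text{for all }j>n_1+\dots+n_{k+1}.
$$

Since $d(\omega,\omega^k)\le8^{-k}$, every $j$ with $N_{k+1}(\omega)<j\le N_{k+2}(\omega)$ satisfies

$$
w_j(\omega)\le\tfrac3{32}\,8^{-k}<8^{-k-1}=f_j(\omega).
$$

For $j\le N_1(\omega)$ we have $w_j(\omega)<1=f_j(\omega)$. Thus $f_j(\omega)+p_j(\omega)>p(\omega)$ for every $j$, while the lower limit of the left-hand side equals $p(\omega)$. $\triangle$

**Theorem 4.2 (characterization of parameter sets).** *Let $U$ be a nonempty closed subset of a Banach space $X$, and let $Y$ be an infinite-dimensional Banach space. The following are equivalent.*

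(a) *$U$ contains no bi-Lipschitz copy of $\mathcal N$.*

(b) *$U$ has the sparse covering property.*

(c) *Every Lipschitzian problem over $U$ admits perturbations $\psi\in\Psi$ of arbitrarily small norm that make it well posed over $U$.*

(d) *Every Lipschitzian problem over $U$ with a Lipschitzian cost and with $F$ constant on $U$ admits perturbations $\psi\in\Psi$ of arbitrarily small norm such that $S_\psi(x)\ne\emptyset$ for all $x\in U$.*

**Proof.** Theorems 3.2 and 3.4 give (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

Suppose that (a) fails, and let $h\colon\mathcal N\to U$ satisfy (2.2). Choose unit vectors $v_j\in Y$ with mutual distances at least $1$. Put $F(x):=\{\lambda v_j\mid j\in\mathbb N\}$ for $x\in U$, and

$$
\varphi(x,y):=\inf_{j,\omega}\big[\lambda f_j(\omega)+\|x-h(\omega)\|+\|y-\lambda v_j\|\big]. \tag{4.2}
$$

This cost is nonnegative and $1$-Lipschitzian, so $(F,\varphi)$ is a problem of the type in (d). Since the $f_j$ are $1$-Lipschitzian with values in $(0,1]$, we have $\varphi(h(\omega),\lambda v_j)=\lambda f_j(\omega)$.

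If $\|\psi\|\le\lambda/(32\Lambda)$, the functions $p_j(\omega):=\psi(h(\omega),\lambda v_j)/\lambda$ satisfy the assumptions of Lemma 4.1. Hence $S_\psi(h(\omega))=\emptyset$ for some $\omega$, and (d) fails. $\triangle$

We can now return to (1.2). Let $X$ and $Y$ be Asplund, let $\mu$ be l.s.c., and let $F$ have closed graph. Then $\partial^\infty\mu(\bar x)$ consists of the weak* limits of $\lambda_kx_k^*$, where $\lambda_k\downarrow0$ and the $x_k^*$ are Fréchet subgradients of $\mu$ at points $x_k\to\bar x$ with $\mu(x_k)\to\mu(\bar x)$. The cone $D_M^*F(\bar x,\bar y)(0)$ consists of the weak* limits of $x_k^*$, where $(x_k^*,y_k^*)$ are Fréchet normals to $\operatorname{gph}F$ at points tending to $(\bar x,\bar y)$ and $\|y_k^*\|\to0$.

**Corollary 4.3 (validity of the singular subdifferential estimate).** *Let $X$ and $Y$ in Theorem 4.2 be Asplund. Then* (a) *is also equivalent to the following statement: every Lipschitzian problem over $U$ with a locally Lipschitzian cost admits $\psi\in\Psi$ of arbitrarily small norm such that $\mu_\psi$ and $S_\psi$ satisfy* (1.2) *at all $\bar x\in U$.*

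**Proof.** By [12, Theorem 5.2(ii)], inclusion (1.2) holds for a closed-graph mapping between Asplund spaces and a locally Lipschitzian cost whenever the solution map is $\mu$-inner semicompact at $\bar x$. Thus (c) implies the statement.

Conversely, for small $\psi$ the function $\mu_\psi$ is l.s.c. on $X$ by Lemma 2.2. The points where a proper l.s.c. function on an Asplund space has a Fréchet subgradient are dense in its graph [11, Corollary 2.29]. Hence $0\in\partial^\infty\mu_\psi(\bar x)$ for every $\bar x\in U$. Inclusion (1.2) then forces $S_\psi(\bar x)\ne\emptyset$, which gives (d). $\triangle$

**Corollary 4.4 (convex parameter sets).** *A nonempty closed convex set $U$ satisfies the conditions of Theorem 4.2 if and only if it is locally compact. In particular, $X$ and its balls satisfy them if and only if $\dim X<\infty$.*

**Proof.** A locally compact space has no closed subset homeomorphic to $\mathcal N$.

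If $U$ is not locally compact, then $U\cap B(a,1)$ is not totally bounded for some $a\in U$. It therefore contains points $a+e_j$ with mutual distances at least some $c\in(0,1]$. Take $q=8^{-m}\le c/8$. The points $a+\sum_iq^ie_{n_i}$ lie in $U$ by convexity and closedness. By (2.3) they form a bi-Lipschitz copy of $\mathcal N$. $\triangle$

Without convexity, the dividing line is a rate of decay and not a compactness property. For $x\in\ell^2$, let $\sigma_n(x)$ be the distance from $x$ to the set of vectors with at most $n$ nonzero coordinates.

**Proposition 4.5 (compressible parameters).** *Given numbers $\alpha_n>0$, consider the closed set*

$$
U:=\{x\in\ell^2\mid\sigma_n(x)\le\alpha_n\text{ for all }n\in\mathbb N\}.
$$

(i) *$U$ satisfies the conditions of Theorem 4.2 if and only if $\inf_n\alpha_n^{1/n}=0$.*

(ii) *$U$ is never $\sigma$-compact, and condition* (d) *always fails if the perturbations are required to be independent of $x$.*

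**Proof.** Let $(e_j)$ be the unit vector basis. If $0<t_{i+1}\le t_i/8$ and $\sum_{i>n}t_i\le\alpha_n$ for all $i,n$, then the map $\iota$ from (2.3) takes its values in $U$.

(i) If $\inf_n\alpha_n^{1/n}\ge q=8^{-m}$, we may take $t_i=q^i$. Then $\iota(\mathcal N)$ is a bi-Lipschitz copy of $\mathcal N$ in $U$.

Conversely, let $h\colon\mathcal N\to U$ satisfy (2.2). Inserting $m-1$ ones after each digit maps $(\mathcal N,d_q)$, with $q=8^{-m}$, isometrically into $(\mathcal N,d)$. We may therefore assume that (2.2) holds for $d_q$ and that $\Lambda q\le\lambda/8$.

We select digits $n_{k+1}$ and disjoint finite sets of coordinates $J_k$ for $k\ge0$. At stage $k$, the points $h(n_1,\dots,n_k,n,1,1,\dots)$, $n\in\mathbb N$, are bounded and have mutual distances at least $\lambda q^k$. Two of them differ by at most $\lambda q^k/4$ on the finitely many coordinates already used. One of these two therefore has norm at least $3\lambda q^k/8$ on the remaining coordinates, and at least $\lambda q^k/4$ on a finite set $J_k$ of them. Let $n_{k+1}$ be its digit.

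The resulting point $x=h(n_1,n_2,\dots)$ is within $\Lambda q^{k+1}\le\lambda q^k/8$ of the point selected at stage $k$. So it has norm at least $\lambda q^k/8$ on each $J_k$. A vector with at most $n$ nonzero coordinates vanishes on one of $J_0,\dots,J_n$. Hence $\alpha_n\ge\sigma_n(x)\ge\lambda q^n/8$ for all $n$, and $\inf_n\alpha_n^{1/n}>0$.

(ii) Numbers $t_i$ as above always exist. By (2.3), $\iota(\mathcal N)$ is closed and homeomorphic to $\mathcal N$, so $U$ is not $\sigma$-compact.

Define $\tilde f_j$ by (4.1) with $t_{k+1}$ in place of $8^{-k}$. With $v_j$ as in (4.2), put $F(x):=\{t_1v_j\mid j\in\mathbb N\}$ on $U$ and

$$
\varphi(x,y):=\inf_{j,\omega}\big[\tilde f_j(\omega)+2\|x-\iota(\omega)\|+\|y-t_1v_j\|\big].
$$

By (2.3), $\varphi(\iota(\omega),t_1v_j)=\tilde f_j(\omega)$. Let $\psi=\psi(y)$ satisfy $\sup|\psi|<t_1/2$. The numbers $w_j:=\liminf_l\psi(t_1v_l)-\psi(t_1v_j)$ are less than $t_1$ and have upper limit zero. Choose $\omega$ so that $w_j<t_{k+1}$ whenever $j>N_k(\omega)$. Then $\tilde f_j(\omega)>w_j$ for all $j$, and $S_\psi(\iota(\omega))=\emptyset$ as in Lemma 4.1. $\triangle$

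## 5 Dense Nonattainment

Sensitivity analysis is local, so one might hope to avoid the obstruction by shrinking the neighborhood of the reference parameter. The next theorem shows that this is impossible in general.

**Theorem 5.1 (robust nonattainment on a dense set).** *Let $X$ and $Y$ be infinite-dimensional Banach spaces. There is a $2$-Lipschitzian cost $\varphi\colon X\times Y\to[0,\infty)$ with the following property. If $\mathbb B\subset F(x)$ for all $x$ and $\psi\colon X\times Y\to\mathbb R$ is $\frac1{128}$-Lipschitzian, then $\{x\in X\mid S_\psi(x)=\emptyset\}$ is dense in $X$.*

**Proof.** We place small copies of $\mathcal N$ densely in $X$. On the copies of the $i$th generation, the cost will act on the $i$th digit of the decision through the functions (4.1).

*Step 1: the copies.* Put $r_i:=8^{-i}$. Applying (2.3) with $c=1$ and $t_i=r_i$ gives maps $\iota_X$ and $\iota_Y$ of $\mathcal N$ into the balls $\frac17\mathbb B$ of $X$ and $Y$. Both satisfy (2.2) with $\lambda=\frac1{12}$ and $\Lambda=\frac13$. The set $T:=\iota_X(\mathcal N)$ is closed and totally disconnected, hence nowhere dense.

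Put $R_i:=2^{i+1}r_i$. Inductively, let $C_i$ be a maximal subset of

$$
\{x\in X\mid\operatorname{dist}(x,T_1\cup\dots\cup T_{i-1})>R_i\}
$$

with mutual distances at least $3R_i$, where the distance to the empty set is $\infty$. Let $T_i$ be the union of the *pieces* $c+r_iT$, $c\in C_i$. These pieces are uniformly separated, so $T_i$ is closed and nowhere dense.

Any set that meets every piece is dense. Indeed, suppose that such a set misses $B(x_0,2s)$. Then the pieces with $r_i\le s$ miss $B(x_0,s)$. The other pieces lie in finitely many sets $T_i$, so some ball $B(x_1,s_1)$ misses all pieces. Take $i$ with $4R_i<s_1$. By maximality, some $c\in C_i$ satisfies $\|c-x_1\|<3R_i$. Its piece lies in $B(x_1,s_1)$, a contradiction.

*Step 2: flattening around the copies.* In any normed space the map $v\mapsto(1-r/\|v\|)_+v$, with $0\mapsto0$, is nonexpansive. To see this, let $t=\|v\|\ge t'=\|v'\|$. If $t'\ge r$, the images differ by at most

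$$
(1-r/t)\|v-v'\|+r(t-t')/t\le\|v-v'\|.
$$

If $t'<r$, they differ by $(t-r)_+\le t-t'$.

Let $\kappa_i:=(1-2^{-i-1})^{-1}$, so that $\prod_i\kappa_i\le2$. Define

$$
\pi_i(x):=c+\kappa_i\big(1-r_i/\|x-c\|\big)_+(x-c)\quad\text{for }x\in B(c,R_i),\ c\in C_i,
$$

and $\pi_i(x):=x$ elsewhere. The two formulas agree on the boundary spheres. A segment meets only finitely many of these balls, and splitting it at the spheres shows that $\pi_i$ is $\kappa_i$-Lipschitzian. Moreover, $\pi_i=c$ on $B(c,r_i)$, and $\|\pi_i(x)-x\|\le r_i$ for all $x$.

*Step 3: the cost.* The functions

$$
G_j(x):=\sup_{\tau\in\mathcal N}\big(\tfrac1{12}f_j(\tau)-\|x-\iota_X(\tau)\|\big)_+
$$

are $1$-Lipschitzian, take values in $[0,\frac1{12}]$, vanish for $\|x\|\ge1$, and satisfy $G_j(\iota_X(\tau))=f_j(\tau)/12$. For $\omega=(n_1,n_2,\dots)$ put $\varphi_0:=0$ and

$$
\varphi_i(x,\omega):=\varphi_{i-1}(\pi_i(x),\omega)+\sum_{c\in C_i}r_i\,G_{n_i}\!\Big(\frac{x-c}{r_i}\Big).
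$$

On each ball $B(c,r_i)$ the first term is constant in $x$, and off these balls the sum vanishes. Splitting segments again, we see by induction that $\varphi_i(\cdot,\omega)$ has modulus at most $\kappa_1\cdots\kappa_i\le2$. Since $|\varphi_i-\varphi_{i-1}|\le3r_i$, the functions $\varphi_i$ converge uniformly to some $\varphi_\infty\ge0$ that is $2$-Lipschitzian in $x$.

Later stages do not change the values on $T_i$. Therefore

$$
\varphi_\infty\big(c+r_i\iota_X(\tau),\omega\big)=\varphi_{i-1}(c,\omega)+\tfrac{r_i}{12}f_{n_i}(\tau)\qquad(c\in C_i,\ \tau\in\mathcal N). \tag{5.1}
$$

Each $\varphi_i$ is a sum of $i$ terms, the $l$th of which takes values in $[0,r_l/12]$ and depends on $\omega$ only through $n_l$. Hence

$$
|\varphi_\infty(x,\omega)-\varphi_\infty(x,\omega')|\le\tfrac1{84}\,d(\omega,\omega')\le\|\iota_Y(\omega)-\iota_Y(\omega')\|.
$$

It follows that

$$
\varphi(x,y):=\inf_{\omega\in\mathcal N}\big[\varphi_\infty(x,\omega)+\|y-\iota_Y(\omega)\|\big]
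$$

is nonnegative and $2$-Lipschitzian, with $\varphi(x,\iota_Y(\omega))=\varphi_\infty(x,\omega)$.

*Step 4: nonattainment.* Let $F$ and $\psi$ be as in the statement. If $y\notin\iota_Y(\mathcal N)$, then $y$ has positive distance from this closed set. So some $\omega$ satisfies

$$
\varphi(x,y)>\varphi(x,\iota_Y(\omega))+\tfrac12\|y-\iota_Y(\omega)\|.
$$

The feasible point $\iota_Y(\omega)$ then has smaller perturbed cost than $y$. Thus $S_\psi(x)\subset\iota_Y(\mathcal N)$ for every $x$.

Fix a piece, write its points as $x(\tau):=c+r_i\iota_X(\tau)$, and set

$$
p_j(\tau):=\frac{12}{r_i}\inf\big\{\varphi_{i-1}(c,\omega)+\psi\big(x(\tau),\iota_Y(\omega)\big)\ \big|\ \omega\in\mathcal N,\ n_i=j\big\}.
$$

These functions are finite, and their modulus is at most $12\cdot\frac1{128}\cdot\frac13=\frac1{32}$. Changing only the $i$th digit of $\omega$ leaves $\varphi_{i-1}(c,\omega)$ unchanged and moves $\iota_Y(\omega)$ by at most $2r_i$. Hence $|p_j-p_l|\le\frac{24}{128}<\frac12$.

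Lemma 4.1 gives $\tau$ for which $\inf_j[f_j(\tau)+p_j(\tau)]$ is not attained. By (5.1), a solution $\iota_Y(\omega)\in S_\psi(x(\tau))$ would attain this infimum at $j=n_i$. Therefore $S_\psi(x(\tau))=\emptyset$. Every piece thus contains a parameter without solutions, and Step 1 completes the proof. $\triangle$

For $F\equiv\mathbb B$, all the marginal functions $\mu_\psi$ in Theorem 5.1 are globally Lipschitzian. Nevertheless, $S_\psi$ is nowhere inner semicompact in the sense of Section 2, and the weaker hypothesis of [12] fails on a dense set. We do not decide whether that weaker hypothesis can always be secured at *one* prescribed point, since it tests only parameters at which the marginal function has $\varepsilon$-subgradients.

Our last result shows that the only requirement obstructing existence is the smallness of the modulus in the parameter. Its proof combines Ekeland's principle with the Pasch–Hausdorff envelope [13, Example 9.11].

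**Proposition 5.2 (perturbations with bounded modulus in the parameter).** *Let $(F,\varphi)$ be a Lipschitzian problem over any closed set $U$, and let $0<\varepsilon\le\varepsilon_0$. There is a function $\psi\colon U\times Y\to[-\varepsilon,0]$, which is $\varepsilon$-Lipschitzian in $y$ and $3L$-Lipschitzian in $x$, such that $\mu_\psi(x)=\mu(x)$ and $S_\psi(x)\ne\emptyset$ for all $x\in U$.*

**Proof.** Define

$$
\psi(x,y):=-\min\Big\{\varepsilon,\ \inf_{z\in F(x)}\big[\Delta_0(x,z)+\varepsilon\|y-z\|\big]\Big\}.
$$

The range and the modulus in $y$ are clear. Only points $z$ with $\Delta_0(x,z)<\varepsilon\le\delta/3$ affect the value. Transporting them by Lemma 2.2 gives the modulus $2L+\varepsilon L\le3L$ in $x$.

Taking $z=y$ shows that $\Delta_0+\psi\ge0$ on $\operatorname{gph}F$. Ekeland's principle on the complete space $F(x)$ gives $y\in F(x)$ with $\Delta_0(x,y)<\varepsilon$ and

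$$
\Delta_0(x,y)\le\Delta_0(x,z)+\varepsilon\|y-z\|\quad\text{for all }z\in F(x).
$$

At this point $\Delta_0(x,y)+\psi(x,y)=0$, which proves both assertions. $\triangle$

For every $\nu\in(0,1)$ this perturbation satisfies

$$
|\psi(x,y)-\psi(u,y)|\le\varepsilon^{1-\nu}(3L)^\nu\|x-u\|^\nu.
$$

Solutions to a Lipschitzian problem can therefore always be created by perturbations that are small in a given Hölder norm of exponent below one. The geometry of $U$ enters only at exponent one, which is the class of costs used in (1.2).
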